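# Short Proofs for Sorting Noisy Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give short proofs of the two theorems of Makarychev, Makarychev and Vijayaraghavan on semi-random instances of Minimum Feedback Arc Set. In the Random Edge Flipping model, with flip probability at most a constant $\varepsilon_0<1/2$, we find with high probability an ordering of cost at most $(1+\delta)\,OPT+O(\delta^{-1}n\log^5 n(\log\log n)^2)$, for all $\delta\in(0,1)$ at once. We keep the original SDP relaxation and the final call to Seymour's worst-case algorithm. The analysis is replaced by a counting argument for the level sets of the SDP solution. In the Random Backward Edge model, with edge probability $\varepsilon$, we show that a greedy rule finds with high probability an ordering of cost at most $2\varepsilon n^2+2n\log_2 n$. Both bounds are slightly stronger than the original ones.

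**Keywords:** feedback arc set, semi-random model, semidefinite programming, level sets

## 1. INTRODUCTION

The Minimum Feedback Arc Set (FAS) problem asks for the ranking that contradicts the fewest of a given set of comparisons. Our graphs are directed and have $n\ge2$ vertices. They have no loops or parallel edges, but may contain both $(u,v)$ and $(v,u)$.

**Definition 1.1** *An ordering of $G=(V,E)$ is a bijection $\sigma:V\to\{1,\dots,n\}$. An edge $(u,v)$ is forward if $\sigma(u)<\sigma(v)$ and backward otherwise. The cost of $\sigma$ is its number of backward edges, and $OPT$ is the least cost of an ordering.*

Computing $OPT$ is NP-hard [Kar72], and the Unique Games Conjecture rules out every constant approximation factor [GMR08]. Seymour's method gives a factor of $O(\log n\log\log n)$ [Sey95, ENSS98]. Makarychev, Makarychev and Vijayaraghavan [MMV13] showed that much better guarantees hold when the backward edges come from random noise, even if an adversary controls the rest of the graph. This paper gives simpler proofs of their two guarantees.

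### 1.1 Semi-random Models

Both models come from [MMV13], and both have a hidden *planted* ordering.

In the *Random Edge Flipping* model, an adversary fixes a set of forward edges. Each is then reversed independently with probability $\varepsilon$. After seeing the outcome, the adversary may restore or delete reversed edges and add forward edges.

In the *Random Backward Edge* model, each possible backward edge appears independently with probability $\varepsilon$. The adversary may then delete backward edges and add forward edges.

### 1.2 Our Results

**Informal Theorem 1** *Fix $\varepsilon_0<1/2$. In the Random Edge Flipping model with $\varepsilon\le\varepsilon_0$, a deterministic polynomial-time algorithm finds, with high probability, an ordering of cost at most $(1+\delta)OPT+\delta^{-1}n\operatorname{polylog}n$ for every $\delta\in(0,1)$.*

Theorem 2.2 is the precise version. It implies Theorem 2.2 and Remark 2.3 of [MMV13].

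**Informal Theorem 2** *In the Random Backward Edge model, repeatedly removing a vertex of least in-degree gives, with high probability, an ordering of cost $O(\text{planted-cost}+n\log n)$. Here planted-cost counts the random backward edges before the adversary acts.*

Theorem 3.2 is the precise version. It implies Theorem 3.5 of [MMV13]. That paper also proves a theorem on Minimum Directed Balanced Cut, which we neither use nor reprove.

### 1.3 Related Work on Semi-random Models

Semi-random models for graph problems go back to Blum and Spencer [BS95]. When every pair of vertices is compared, FAS has an approximation scheme [KMS07], and under independent flips it can be solved exactly with high probability [BM08].

The closest work to ours is [MMV13], whose proofs are the only earlier ones we know for these two theorems. It builds on methods for Unique Games [KMM11] and graph partitioning [MMV12]. Later work treats Correlation Clustering [MMV15] and speeds up the partitioning algorithm [CdM24]. Hazan, Kale and Shalev-Shwartz [HKS12] use a related semidefinite representation of orderings in online learning.

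### 1.4 Techniques

For the first model, we take from [MMV13] the SDP (up to an affine renormalization), its binary-tree solution, and the plan of deleting long edges before calling Seymour's algorithm. As there, a union bound handles the dependence of the SDP solution on the noise.

The difficulty is that the adversary may keep only a tiny subset $B$ of the flipped edges, so errors must be small relative to $|B|$. In [MMV13], this is achieved by approximating the SDP *values* from below on every edge, to a precision tuned to $\delta$ and to Seymour's ratio. The approximating matrices are obtained from Grothendieck's inequality by sampling. They are then shifted, truncated, and repaired on exceptional entries. A failure of the algorithm is converted into a witness matrix, which Bernstein's inequality rules out.

We work with *level sets* instead. Up to a constant factor in $t$, the set of edges of SDP length at least $t$ can be described by $O(n\log^3n/t^2)$ bits. Hence the excess of flipped edges in it is at most of that order. For edges of $B$, the excess is also trivially at most $|B|$. Integrating the smaller of the two bounds over $t$ gives one linear inequality, with error $O(\sqrt{|B|\,n\log^3n})$, and the theorem follows from it directly. We need no Grothendieck inequality, approximating matrices or witnesses. The parameter $\delta$ enters only in the last line.

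The short descriptions are the random hyperplane sketches of [GW95, Cha02]. Compressing large-margin classifiers by random projection, and then counting them, is a known idea in learning theory [AV99, BES02].

For the second model, the proof in [MMV13] recurses on directed balanced cuts, each found by solving a sequence of SDPs. We use one observation instead: in any vertex set, the first vertex in the planted ordering is entered only by random edges. The resulting greedy rule is the directed form of smallest-last ordering [MB83]. It is known to minimize the maximum backward degree [BM25, Remark 2.1]; our contribution is to notice that this suffices.

## 2. RANDOM EDGE FLIPPING MODEL

For numbers $z_{uv}$ and a set $A$ of ordered pairs, write $z(A)=\sum_{e\in A}z_e$. Let $h=\lceil\log_2n\rceil$. Besides the polynomial-time solvability of SDPs, we use three standard facts.

* **Seymour's algorithm** [Sey95, ENSS98]. For every directed graph, an ordering of cost at most $D$ times the optimum can be found in deterministic polynomial time, where $1\le D=O(\log n\log\log n)$.
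* **Random hyperplanes** [GW95]. A uniformly random hyperplane through the origin separates unit vectors $x,y$ with probability $\arccos\langle x,y\rangle/\pi$.
* **Hoeffding's inequality** [Hoe63]. The average of $k$ independent $\{0,1\}$-valued variables differs from its expectation by more than $\eta$ with probability at most $2e^{-2k\eta^2}$.

**Definition 2.1** *Let $G_0=(V,E_0)$ be acyclic, and let $\sigma$ be an ordering in which all its edges are forward. Put each edge of $E_0$ into $E_R$ independently with probability $\varepsilon$. The family $SR(G_0,\varepsilon)$ consists of all graphs $G=(V,E)$ such that $E_0\setminus E_R\subseteq E$ and every $\sigma$-backward edge of $G$ is the reverse of an edge of $E_R$.*

Fix $\varepsilon_0<1/2$. All constants in this section depend only on $\varepsilon_0$.

**Theorem 2.2** *There is a deterministic polynomial-time algorithm with the following property. Let $G_0$ be acyclic and $\varepsilon\le\varepsilon_0$. With probability at least $1-2e^{-n}$, for every $G\in SR(G_0,\varepsilon)$ and every $\delta\in(0,1)$, the ordering that the algorithm returns on $G$ has cost at most*
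$$(1+\delta)\,OPT+O\big(\delta^{-1}n\log^5n\,(\log\log n)^2\big).$$

**Remark 2.3** *The additive term in [MMV13] is $O_\delta(n\log^5n\log\Delta\,(\log\log n)^3)$, where $\Delta$ is the average degree of $G_0$ and, as usual, $\log\Delta$ is read as at least $1$. Ours is smaller by a factor of $\log\Delta\log\log n$.*

**SDP Relaxation.** Each vertex $u$ has two unit vectors $x_u,y_u$. Define
$$z_{uv}=\tfrac12\big(1+h\langle x_u,y_v\rangle\big),$$
which is meant to indicate that $u$ comes after $v$. The program is
$$\min\ z(E)\qquad\text{subject to}\qquad z_{uv}\ge0,\quad z_{uv}+z_{vu}=1\quad\text{for all }u,v\in V.$$
The constraints do not depend on $E$. By Lemma 2.5 below, the minimum is at most $OPT$.

The feasible Gram matrices form a bounded set. Within the subspace given by the equations, this set contains a ball of radius $1/\operatorname{poly}(n)$ around the identity. So the ellipsoid method [GLS88] finds a feasible solution within $1$ of the minimum in polynomial time.

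**Algorithm.**

**Input:** a directed graph $G=(V,E)$.
**Output:** an ordering of $V$.

1. Find a feasible $z$ whose value is within $1$ of the SDP minimum.
2. Delete every edge $e$ with $z_e\ge1/2$.
3. Return the ordering that Seymour's algorithm finds for the remaining graph.

**Analysis.** The randomness of $E_R$ is used only in the following lemma, which we prove in Section 2.2.

**Lemma 2.4** *There are a constant $\theta\in(0,1)$ and a number $K=\Theta(n\log^3n)$ such that, for $\varepsilon\le\varepsilon_0$, the following holds with probability at least $1-2e^{-n}$. For every feasible $z$ and every $B\subseteq E_R$,*
$$z(B)\le\theta\,z(E_0\setminus E_R)+2\sqrt{K|B|}.$$

PROOF OF THEOREM 2.2. Assume that the event of Lemma 2.4 occurs, and let $G\in SR(G_0,\varepsilon)$. Let $F$ be the set of $\sigma$-forward edges of $G$, and let $B$ be the set of *reverses* of its $\sigma$-backward edges. Then
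$$F\supseteq E_0\setminus E_R,\qquad B\subseteq E_R,\qquad |B|\ge OPT.$$

The solution found in step 1 has value $z(F)+|B|-z(B)\le OPT+1$. Put $\rho=2\sqrt{K|B|}+1$. By Lemma 2.4,
$$z(F)+\big(|B|-OPT\big)\ \le\ z(B)+1\ \le\ \theta\,z(F)+\rho .$$
Both terms on the left are nonnegative, so
$$|B|\le OPT+\rho,\qquad z(F)\le\frac{\rho}{1-\theta},\qquad z(B)\le\frac{\rho}{1-\theta}.\tag{1}$$

Step 2 deletes at most $|B|$ backward edges and at most $2z(F)$ forward edges. A backward edge $(v,u)$ survives only if $z_{uv}>1/2$, so $\sigma$ has cost at most $2z(B)$ on the remaining graph. By (1), the cost of the output on $G$ is therefore at most
$$|B|+2z(F)+2D\,z(B)\ \le\ OPT+O(D\rho).$$

Finally, $\rho\le|B|/2+2K+1$, so (1) gives $|B|\le2\,OPT+4K+2$. Hence the cost is at most
$$OPT+O\big(D\sqrt{K\cdot OPT}+DK\big)\ \le\ (1+\delta)\,OPT+O(D^2K/\delta),$$
by the AM–GM inequality. Since $D^2K=O(n\log^5n(\log\log n)^2)$, the theorem follows. □

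### 2.1 Feasibility of Orderings

The next lemma is a signed version of the tree construction in [MMV13].

**Lemma 2.5** *For every ordering $\tau$ there are unit vectors with $h\langle x_u,y_v\rangle=\operatorname{sign}(\tau(u)-\tau(v))$ for all $u,v$. They form a feasible solution whose value is the cost of $\tau$.*

PROOF. Identify $u$ with the $h$-bit binary expansion of $\tau(u)-1$. Take orthonormal vectors $\mathbf e_p$ indexed by the nonempty binary strings $p$ of length at most $h$. Let $\ell(p)$ be the last bit of $p$, and let $p'$ be $p$ with that bit flipped. Summing over nonempty prefixes, set
$$x_u=\frac1{\sqrt h}\sum_{p\text{ prefix of }u}\mathbf e_p,\qquad y_v=\frac1{\sqrt h}\sum_{p\text{ prefix of }v}(-1)^{\ell(p)}\,\mathbf e_{p'}.$$
These are unit vectors. If $u=v$, their supports are disjoint. Otherwise they share exactly one coordinate, given by the first bit in which $u$ and $v$ differ. It contributes $1/h$ if that bit of $v$ is $0$, that is, if $\tau(u)>\tau(v)$, and $-1/h$ otherwise. □

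### 2.2 Proof of Lemma 2.4

For an integer $k\ge1$, call a set $Q\subseteq E_0$ *$k$-simple* if there are strings $a_u,b_u\in\{0,1\}^k$ for $u\in V$, and a number $r$, such that
$$Q=\{(u,v)\in E_0:\operatorname{dist}(a_u,b_v)\le r\}.$$
Here dist is Hamming distance. The family of $k$-simple sets does not depend on $E_R$, and it has at most $(k+2)4^{nk}\le e^{3nk}$ members.

**I. Simple sets contain few flipped edges.** Since $\varepsilon_0<1/2$, we can choose $\theta\in(0,1)$ with $\varepsilon_0<\theta^2(1-\varepsilon_0)$. The function
$$\lambda\mapsto\varepsilon_0e^{\lambda}+(1-\varepsilon_0)e^{-\theta^2\lambda}$$
equals $1$ at $0$ and has negative derivative there. Fix $\lambda>0$ at which it is at most $1$. By independence and $\varepsilon\le\varepsilon_0$, every fixed $Q\subseteq E_0$ satisfies
$$\mathbb E\exp\big(\lambda\,(|Q\cap E_R|-\theta^2|Q\setminus E_R|)\big)\le1 .$$
By Markov's inequality, the bound
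$$|Q\cap E_R|\le\theta^2|Q\setminus E_R|+4nk/\lambda\tag{2}$$
fails with probability at most $e^{-4nk}$. So (2) holds for all $k$ and all $k$-simple $Q$, except with probability $\sum_{k\ge1}e^{-nk}\le2e^{-n}$. From now on, fix an $E_R$ for which it does.

**II. A simple set lies between two level sets.** Let $z$ be feasible, and write $L_t=\{e\in E_0:z_e\ge t\}$. We claim that for each $t\in(0,1]$ there is a $k$-simple set $Q$ with
$$L_t\subseteq Q\subseteq L_{\theta t}\qquad\text{and}\qquad k=O(\log^3n/t^2).\tag{3}$$

Let $\alpha_{uv}=\arccos\langle x_u,y_v\rangle/\pi$. Then $z_{uv}=f(\alpha_{uv})$, where $f(\alpha)=(1+h\cos\pi\alpha)/2$ is decreasing and $2h$-Lipschitz on $[0,1]$. Put
$$\eta=\frac{(1-\theta)t}{4h},\qquad k=\lceil2\eta^{-2}\ln n\rceil .$$

Draw $k$ independent random hyperplanes, and let $a_u$ and $b_u$ record the sides on which $x_u$ and $y_u$ lie. Then $d_{uv}=\operatorname{dist}(a_u,b_v)/k$ is an average of $k$ independent bits of mean $\alpha_{uv}$. By Hoeffding's inequality, the probability that $|d_{uv}-\alpha_{uv}|>\eta$ for some pair is at most $n^2\cdot2n^{-4}<1$. So we can fix strings such that
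$$|f(d_{uv})-z_{uv}|\le2h\eta=(1-\theta)t/2\qquad\text{for all }u,v.$$
The set $Q=\{e\in E_0:f(d_e)\ge(1+\theta)t/2\}$ then lies between $L_t$ and $L_{\theta t}$. It is $k$-simple because $f$ is decreasing. This proves (3).

**III. Integration.** Let $B\subseteq E_R$. By (2) and (3), for a suitable $K=\Theta(n\log^3n)$ and all $t\in(0,1]$,
$$|B\cap L_t|\le|Q\cap E_R|\le\theta^2|L_{\theta t}\setminus E_R|+K/t^2 .$$
Also $|B\cap L_t|\le|B|$, so
$$|B\cap L_t|\le\theta^2|L_{\theta t}\setminus E_R|+\min\{|B|,\,K/t^2\}.$$
Integrate over $t\in(0,1]$. Since $0\le z_e\le1$, the left side gives $z(B)$. An edge $e$ lies in $L_{\theta t}$ only when $t\le z_e/\theta$, so the first term on the right gives at most $\theta\,z(E_0\setminus E_R)$. The second gives at most
$$\int_0^\infty\min\{|B|,\,K/t^2\}\,dt=2\sqrt{K|B|}.\qquad\square$$

## 3. RANDOM BACKWARD EDGE MODEL

**Definition 3.1** *A set $E_R\subseteq V\times V$ is $\varepsilon$-random if it contains each ordered pair independently with probability $\varepsilon$.*

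**Theorem 3.2** *Let $E_R$ be $\varepsilon$-random. With probability at least $1-1/n$, the following holds for every ordering $\sigma$ and every graph $G$ whose $\sigma$-backward edges all lie in $E_R$. The algorithm below, given $G$, returns an ordering of cost at most $2\varepsilon n^2+2n\log_2n$.*

**Algorithm.** Start with $U=V$. While $U\ne\varnothing$, choose a vertex of least in-degree in $G[U]$, give it the first free position, and remove it from $U$.

PROOF. Let $d=2\varepsilon n+2\log_2n$. The number $X$ of pairs of $E_R$ that enter a given vertex satisfies $\mathbb E\,2^X=(1+\varepsilon)^n\le2^{2\varepsilon n}$. So $\Pr(X\ge d)\le n^{-2}$, and with probability at least $1-1/n$ every vertex has in-degree at most $d$ in $E_R$. Assume this.

Consider any step, and let $u$ be the $\sigma$-first vertex of $U$. Every edge of $G[U]$ entering $u$ is $\sigma$-backward, so it lies in $E_R$. Thus $u$ has in-degree at most $d$ in $G[U]$, and so does the chosen vertex $v$. The edges entering $v$ in $G[U]$ are exactly the edges entering $v$ that are backward in the output. Summing over $v$ bounds the cost by $nd$. □

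To deduce Informal Theorem 2, note that for a planted ordering chosen in advance, planted-cost is binomial with mean $\varepsilon\binom n2$. If $\varepsilon\ge1/n$, Chebyshev's inequality shows that it is at least half its mean with probability $1-O(1/n)$. Otherwise $\varepsilon n^2\le n$. In both cases, $\varepsilon n^2=O(\text{planted-cost}+n)$ with high probability.
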